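# Accuracy versus size in sparse polynomial optimization: Power-law lower bounds for fixed SDP relaxations with large cliques or small blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial non-negativity constraints are usually relaxed to a linear program (LP), a second-order cone program (SOCP) or a semidefinite program (SDP) whose form is fixed before the polynomial is known. We study how large such a relaxation must be to have worst-case error $\varepsilon$ on the cube. The degree $2d$ and a chordal correlative sparsity pattern with clique number $m$ are fixed, and $\varepsilon\to0$. If $d\ge2$ and $m>500$, every SDP relaxation of the non-negative polynomials has size at least $c\,\varepsilon^{1-m/500}$, whatever its blocks and auxiliary variables. An LP of size $O(\varepsilon^{-m/2})$ always suffices, so for large cliques the optimal exponent is $\Theta(m)$. We also prove that, for every $m\ge2$, a relaxation that is accurate on sparse sums of squares and has blocks of order below $\binom{m+d}{d}$ needs a power of $1/\varepsilon$ many blocks. The first bound extends to quadratic polynomial matrices with many variables and a large clique.

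## I. Introduction

Stability proofs, estimates of basins of attraction and bounds on long-time averages for polynomial systems all lead to polynomial non-negativity constraints. These are intractable in general, so one imposes a convex sufficient condition and accepts some conservatism in return for a program of manageable size.

Many such conditions are available. The diagonally dominant and scaled diagonally dominant sums of squares (DSOS and SDSOS) of Ahmadi and Majumdar [3] give LPs and SOCPs. The sparse sums of squares (SSOS) of Waki *et al.* [2] give SDPs with one block per clique of the correlative sparsity graph. Zheng, Fantuzzi and Papachristodoulou [1] asked how conservatism and cost compare across these methods, and proved that SSOS conditions are less conservative than DSOS and SDSOS conditions. On a cube, the remaining error can be reduced to any $\varepsilon>0$, at a cost polynomial in $1/\varepsilon$, by sparse SOS hierarchies [4] or by LPs [5]. One might hope for much better. For instance, Ben-Tal and Nemirovski [6] approximate a second-order cone of fixed dimension with only $O(\log(1/\varepsilon))$ linear inequalities.

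Published obstructions are mainly of two kinds. The first concerns exact descriptions. Scheiderer [7] showed that the cone of non-negative polynomials has none unless it equals the SOS cone. Averkov [9], extending work of Fawzi [8], showed that an exact description of an SOS cone needs a block as large as the Gram matrix. The second kind concerns growing dimension. It includes bounds for the semidefinite cone [10], [11], for Boolean problems [12]–[14] and for separable states [15]. To our knowledge, no published bound for unrestricted SDPs grows like a power of $1/\varepsilon$ when the degree and the number of variables are fixed.

This paper proves such a bound. Let $m$ be the clique number of a chordal sparsity pattern, and consider relaxations that do not depend on the instance. For degree at least four and $m>500$, every SDP relaxation of the non-negative polynomials with error $\varepsilon$ has size at least $c\,\varepsilon^{1-m/500}$. For large cliques, therefore, no SDP hierarchy beats a grid-based LP by more than a fixed power in the worst case. On SSOS polynomials the comparison is very different. The SSOS description is exact, while for $m\ge2$ any relaxation with smaller blocks needs a power of $1/\varepsilon$ many of them. This is a quantitative form of Averkov's theorem, and it extends the advantage of SSOS found in [1] to all fixed LP and SOCP methods.

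Two ideas in the proof of the main bound come from earlier work. As in [7], the hard instances are translates of a non-negative form that is not SOS. As in [12]–[14], we replace the factors of an SDP by sums of squares of low degree; in [13], [14] this is done after applying noise on the Boolean cube. Here the translation depends linearly on further variables, and averaging over them gives a Radon transform. Its smoothing effect is only polynomial in the frequency. The main new step is an iteration that multiplies these weak gains, with constants independent of the size of the SDP.

Section II fixes the model. Section III proves the approximation result, and Section IV deduces the main theorem. Section V treats small blocks, Section VI treats polynomial matrices, and Section VII lists what remains open.

## II. Preliminaries

### A. Correlatively sparse and SSOS polynomials

Let $\mathcal E$ be the edge set of a chordal graph on $\{1,\dots,n\}$. The graph has at most $n$ maximal cliques, and $m$ denotes the size of the largest. The space $\mathbb R[x]_{n,2d}(\mathcal E)$ consists of the polynomials of degree at most $2d$ in which the variables of each monomial form a clique. Its members that are non-negative on $\mathbb R^n$ form the cone $PSD_{n,2d}(\mathcal E)$.

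The subcone $SSOS_{n,2d}(\mathcal E)$ consists of sums of squares of polynomials of degree at most $d$, each involving the variables of one clique. Gram matrices describe it exactly with at most $n$ blocks of order at most $\binom{m+d}{d}$ [1], [2].

We write $\mathcal D=[-1,1]^n$, and $\|p\|$ for the sum of the absolute values of the coefficients of $p$.

### B. Relaxations and their size

A *semidefinite description* of a set $\mathcal K$ in a finite-dimensional space of polynomials is
$$
\mathcal K=\{p:\ \exists z\ \text{ such that }\ L_0(p,z)=0,\ \ L_i(p,z)\succeq0,\ i=1,\dots,N\},
$$
where all $L_i$ are affine. Its *size* is the sum of the orders of the blocks $L_1,\dots,L_N$. Equations and auxiliary variables are not counted. LPs have blocks of order one, and SOCPs can be written with blocks of order two.

**Definition 1.** Such a set $\mathcal K$ is an *$\varepsilon$-relaxation* of a cone $\mathcal P$ of polynomials if

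1. every member of $\mathcal K$ is non-negative on $\mathcal D$;
2. for every $p\in\mathcal P$ with $\|p\|\le1$, some $\tilde p\in\mathcal K$ satisfies $|p-\tilde p|\le\varepsilon$ on $\mathcal D$.

For example, any valid semidefinite condition that certifies $p+\varepsilon$ for all such $p$ is an $\varepsilon$-relaxation. It may be dense, use any basis, and use multipliers of any degree. Methods that adapt the description to $p$, such as basis pursuit [16], are outside the model.

We assume $0<\varepsilon<1/2$ throughout. The relaxations considered below then have at least one block. Indeed, an affine space satisfying condition 1 is a single point, which cannot be close to both $0$ and $1$.

### C. Factorizations

The following facts are standard; see [17] for (a) and [18] for (b).

**Lemma 1.** *(a) If $\mathcal K$ satisfies condition 1, then*
$$
p(x)=\sum_{i=0}^N\operatorname{tr}\big(A_i(x)B_i(p)\big)\qquad(x\in\mathcal D,\ p\in\mathcal K),
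$$
*where $A_i,B_i$ are semialgebraic and positive semidefinite (PSD). They have order one for $i=0$, and the order of $L_i$ otherwise.*

*(b) Let $A(x)$ and $B(v)$ be families of PSD matrices of order $\rho$ with $\operatorname{tr}(A(x)B(v))\le C$. After a fixed linear transformation of each family, which preserves these traces and does not increase the order, the matrices are PSD with $\operatorname{tr}A(x)\le\rho$ and $\operatorname{tr}B(v)\le C$.*

*Proof.* (a) Restrict $(p,z)$ to the affine hull of the feasible set, and compress each block to its range at a relative interior point. The description is now strictly feasible. By duality, $p(x)=A_0+\sum_{i\ge1}\operatorname{tr}(A_iL_i(p,z))$ on the feasible set, for some $A_0\ge0$ and $A_i\succeq0$ depending on $x$. Semialgebraic choice selects these multipliers as functions of $x$, and a feasible $z$ as a function of $p$. Take $B_0=1$ and $B_i=L_i(p,z)$.

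(b) Compress both families to the sum of the ranges of the $B(v)$. Some finite sum of the $B(v)$ is then positive definite, so the $A(x)$ are bounded. Compress again to the sum of the ranges of the $A(x)$. By a congruence, assume that $I$ maximizes the determinant on the closed convex hull of the $A(x)$. First-order optimality gives $\operatorname{tr}A(x)\le\rho$. Since $I$ lies in the hull, $\operatorname{tr}B(v)\le C$. ∎

## III. Approximating averaged matrix functions by sums of squares

Let $\mathbb T=\mathbb R^\nu/\mathbb Z^\nu$, and let $|\cdot|$ be the maximum norm on vectors. We consider functions $W(z,y)$, where $z$ lies in a probability space and $y\in\mathbb T$. Their values are linear maps from a finite-dimensional space to a separable Hilbert space. Put
$$
|W|^2=W^*W,\qquad \|W\|_p^p=\int\operatorname{tr}\,(W^*W)^{p/2}\,dz\,dy .
$$
Then $\|V^*W\|_2\le\|V\|_4\|W\|_4$ and $\|W^*W\|_2=\|W\|_4^2$.

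Frequencies, Fourier coefficients $W_\xi(z)$ and translates $\tau_hW(z,y)=W(z,y+h)$ always refer to $y$. We write $\deg W\le w$ if $W_\xi=0$ for $|\xi|>w$.

Let $X$ and $U$ be boxes with their uniform probability measures, and let $\varphi:U\times X\to\mathbb R^\nu$ be measurable. Assume that, for all $\xi\in\mathbb Z^\nu\setminus\{0\}$ and $f\in L^2(X)$,
$$
\Big\|\int_Xe^{2\pi i\,\xi\cdot\varphi(\cdot,x)}f(x)\,dx\Big\|_{L^2(U)}\le C_0|\xi|^{-\nu-2}\|f\|_{L^2(X)}.\tag{1}
$$

**Proposition 1.** *Assume (1). Let $F$ be a bounded measurable function on $X^K\times\mathbb T$ whose values are PSD matrices of order $\rho$, and define*
$$
F_K(u_1,\dots,u_K,y)=\int_{X^K}F\Big(x_1,\dots,x_K,\ y+\sum_{k=1}^K\varphi(u_k,x_k)\Big)\,dx .
$$
*For every integer $\Omega\ge\Omega_0(\nu,K,C_0)$ there are functions $s,e$ such that*
$$
F_K=|s+e|^2,\qquad \deg s\le2K\Omega^2,\qquad \|e\|_4^2\le\Omega^{-K/3}\|F\|_2 .
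$$

The threshold $\Omega_0$ does not depend on $\rho$. The proof keeps the remainder $e$ almost orthogonal to all Fourier coefficients of $s$. Each averaging then acts on quantities as small as the current remainder, so the gains multiply.

*Proof.* We may assume $\|F\|_2>0$. Constants in $\lesssim$ depend only on $\nu,K,C_0$. Put $\ell=(\log\Omega)^\nu$ and $\kappa=\ell\,\Omega^{-1/2}$.

Let $R$ average over one copy of $X$, leaving the other arguments unchanged:
$$
RG(u,y)=\int_XG(x,y+\varphi(u,x))\,dx .
$$
This is a contraction for $\|\cdot\|_2$. Applying (1) to each Fourier coefficient gives
$$
\|RG\|_2\lesssim\Omega^{-\nu-2}\|G\|_2\quad\text{if all frequencies of $G$ have }|\xi|>\Omega,\tag{2}
$$
$$
\|RG-\tau_hRG\|_2\lesssim|h|\,\|G\|_2\quad\text{for every }G.\tag{3}
$$
If $W$ maps into a Hilbert space $H$, its *lift* is $\widetilde W(u,y)=\big[x\mapsto W(x,y+\varphi(u,x))\big]$, which maps into $L^2(X;H)$. Lifting commutes with translations, preserves degree bounds, and satisfies $\widetilde V^*\widetilde W=R(V^*W)$.

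Let $F_k$ be the result of averaging over the first $k$ copies of $X$. We prove by induction that, with $w=2k\Omega^2$ and $\eta=\Omega^{-k/3}\|F\|_2$,
$$
F_k=|s+e|^2,\quad\deg s\le w,\quad\|e\|_4^2\le\eta,\quad\Big(\sum_\xi\|e^*s_\xi\|_2^2\Big)^{1/2}\le\Omega\eta.\tag{4}
$$
By Parseval's identity, the last sum equals $\int_{\mathbb T}\|e^*\tau_hs\|_2^2\,dh$. For $k=0$, take $s=0$ and $e=F^{1/2}$. Now assume (4) for some $k<K$.

*a) Splitting the remainder.* For $0\le j\le2\Omega$, let $\Pi_j$ project onto the frequencies $|\xi|\le w+j\Omega$. It is convolution with a product of Dirichlet kernels, whose $L^1$ norm is $\lesssim\ell$. Put $e_j=(\Pi_j-\Pi_{j-1})e$ for $j\ge1$.

The map $e\mapsto(e_j)_j$ has norm at most $1$ for $p=2$ and norm $\lesssim\ell$ for $p=\infty$. The Riesz–Thorin theorem for Schatten norms [19] gives norm $\lesssim\ell^{1/2}$ for $p=4$, that is, $\sum_j\|e_j\|_4^4\lesssim\ell^2\eta^2$. Hence some odd $j<2\Omega$ satisfies
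$$
\|e_j\|_4\|e_{j+1}\|_4\lesssim\kappa\eta .
$$
Put $e^-=\Pi_je$ and $e^+=e-e^-$. Then $\|e^\pm\|_4^2\lesssim\ell^2\eta$.

At frequencies $|\xi|\le\Omega$, the functions $(e^+)^*\tau_he^-$ and $e_{j+1}^*\tau_he_j$ agree. This part therefore has norm $\lesssim\kappa\eta$. The remaining part has norm $\lesssim\ell^2\eta$, and (2) applies to it.

All frequencies of $(e^+)^*\tau_hs$ have $|\xi|>\Omega$. Since $s_\xi$ does not depend on $y$, the function $(e^+)^*s_\xi$ is a Fourier projection of $e^*s_\xi$. Thus
$$
\|(e^+)^*\tau_hs\|_2\le\sum_\xi\|e^*s_\xi\|_2\le(2w+1)^{\nu/2}\Omega\eta\lesssim\Omega^{\nu+1}\eta ,
$$
and by (2) averaging reduces this to $O(\eta/\Omega)$.

Let $\sigma$ and $f$ be the lifts of $s+e^-$ and $e^+$, and let $G=f^*f$. Then $F_{k+1}=|\sigma+f|^2$ and $\deg\sigma\le w+2\Omega^2$. The preceding estimates and (3) give, for all $h$,
$$
\|f^*\tau_h\sigma\|_2\lesssim\kappa\eta,\qquad\|G\|_2\lesssim\ell^2\eta,\qquad\|G-\tau_hG\|_2\lesssim|h|\,\ell^2\eta.\tag{5}
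$$

*b) Removing most of $f$.* Let $S$ be the block row formed by $\sigma$ and all its coefficients $\sigma_\xi$. By (5) and Parseval's identity, $\|f^*S\|_2\lesssim\kappa\eta$. Define, pointwise,
$$
\Lambda=\Big(f^*SS^*f+\frac{\kappa^2\eta^2}{\rho}I\Big)^{1/2},\qquad Y=(G+\Lambda)^{-1}(\Lambda-f^*\sigma),\qquad f'=fY .
$$
Then $\|\Lambda\|_2\lesssim\kappa\eta$.

Put $Q=(G+\Lambda)^{-1/2}$. Both $fQ$ and $Q\Lambda^{1/2}$ are pointwise contractions, and $\Lambda^{-1/2}f^*SS^*f\Lambda^{-1/2}\preceq\Lambda$. It follows that $Qf^*S$, its block $Qf^*\sigma$, and $Q\Lambda$ all have $\|\cdot\|_4$-norm at most $\|\Lambda\|_2^{1/2}$. With $V=Q(\Lambda-f^*\sigma)$ we have $f'=(fQ)V$ and $f'^*S=V^*(Qf^*S)$. Therefore
$$
\|f'\|_4^2\lesssim\kappa\eta,\qquad\|f'^*S\|_2\lesssim\kappa\eta.\tag{6}
$$

The definition of $Y$ gives $f^*(\sigma+f')=\Lambda(I-Y)$. Expanding $\sigma+f=(\sigma+f')+f(I-Y)$, we find
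$$
\Delta:=|\sigma+f|^2-|\sigma+f'|^2=(I-Y)^*(2\Lambda+G)(I-Y)\succeq0 .
$$
On the other hand,
$$
\Delta-G=f^*\sigma+\sigma^*f-f'^*\sigma-\sigma^*f'-f'^*f' ,
$$
so $\|\Delta-G\|_2\lesssim\kappa\eta$ by (5) and (6).

*c) Restoring the removed part as a square.* PSD matrices satisfy the Powers–Størmer-type inequality
$$
\operatorname{tr}\,(P_1^{1/2}-P_2^{1/2})^4\le\operatorname{tr}\,(P_1-P_2)^2.\tag{7}
$$
To see this, let $v$ be a unit eigenvector of $P_1^{1/2}-P_2^{1/2}$ with eigenvalue $\lambda$. Then
$$
|v^*(P_1-P_2)v|=|\lambda|\,v^*(P_1^{1/2}+P_2^{1/2})v\ge\lambda^2 .
$$
Squaring and summing over an eigenbasis gives (7).

Let $g=\Delta^{1/2}$, and let $g_0$ be its convolution with the product Fejér kernel $\Phi$ of degree $\Omega$. This kernel is a probability density with $\int|h|\Phi(h)\,dh\lesssim\Omega^{-1}\log\Omega$. By (7) and (5),
$$
\|g-g_0\|_4^2\le\int\Phi(h)\,\|\Delta-\tau_h\Delta\|_2\,dh\lesssim\kappa\eta,\qquad\|g_0\|_4^2\le\|\Delta\|_2\lesssim\ell^2\eta .
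$$

Enlarge the Hilbert space by an orthogonal copy of $\mathbb C^\rho$, and set
$$
s_{\rm new}=\begin{bmatrix}\sigma\\ g_0\end{bmatrix},\qquad e_{\rm new}=\begin{bmatrix}f'\\ g-g_0\end{bmatrix}.
$$
Then $|s_{\rm new}+e_{\rm new}|^2=|\sigma+f'|^2+\Delta=F_{k+1}$ and $\deg s_{\rm new}\le2(k+1)\Omega^2$. Moreover $\|e_{\rm new}\|_4^2\lesssim\kappa\eta$, and
$$
\Big(\int\|e_{\rm new}^*\tau_hs_{\rm new}\|_2^2\,dh\Big)^{1/2}\le\|f'^*S\|_2+\|g-g_0\|_4\|g_0\|_4\lesssim\ell\eta .
$$
For large $\Omega$, these two bounds are below $\Omega^{-1/3}\eta$ and $\Omega^{2/3}\eta$, respectively. This is (4) for $k+1$. ∎

## IV. Relating semidefinite to linear relaxations

We can now bound the size of every SDP relaxation, with no restriction on its blocks.

**Theorem 1.** *Let $\mathcal E$ be chordal with clique number $m$, and let $0<\varepsilon<1/2$.*

*(a) If $d\ge2$ and $m>500$, every $\varepsilon$-relaxation of $PSD_{n,2d}(\mathcal E)$ has size at least*
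$$
c_m\,\varepsilon^{\,1-m/500},
$$
*where $c_m>0$ depends only on $m$.*

*(b) For all $m$ and $d$, the larger cone of polynomials in $\mathbb R[x]_{n,2d}(\mathcal E)$ that are non-negative on $\mathcal D$ has an LP $\varepsilon$-relaxation of size at most $4n(4d)^m\varepsilon^{-m/2}$.*

*Proof of (a).* Constants depend only on $m$, and it suffices to treat small $\varepsilon$. The Choi–Lam form
$$
M(t)=t_1^2t_2^2+t_2^2t_3^2+t_3^2t_1^2+t_4^4-4t_1t_2t_3t_4
$$
is non-negative and is not SOS [20]. Put $K=\lfloor(m-4)/12\rfloor$. There is $c_*>0$ such that
$$
\int_{[0,1]^4}\big(\sqrt q-\sqrt M\big)^2dt\ge c_*\quad\text{for every SOS polynomial $q$ of degree at most }2K.\tag{8}
$$
Otherwise a minimizing sequence would be bounded in $L^1$, and a subsequence would converge to $M$ inside the closed cone of such polynomials.

*a) Hard instances.* Among the variables of a largest clique, select $y\in\mathbb R^4$ and $x_1,\dots,x_K\in\mathbb R^{12}$. Let $\gamma=1/(48K)$, and take
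$$
\nu=4,\qquad X=[0,1]^{12},\qquad U=[0,\gamma]^{4\times12},\qquad\varphi(u,x)=ux .
$$
To check (1), choose $l$ with $|\xi_l|=|\xi|$ and fix all rows of $u$ except row $l$. Plancherel's theorem in that row bounds the operator norm by $(\gamma|\xi|)^{-6}$, as required.

For $u\in U^K$ and $b\in[0,\tfrac14]^4$, define
$$
p_{u,b}(x,y)=M\Big(y-b-\sum_{k=1}^Ku_kx_k\Big).
$$
These quartics lie in $PSD_{n,2d}(\mathcal E)$, and $\|p_{u,b}\|\le8(3/2)^4<41$.

Suppose that an $\varepsilon$-relaxation has size $r$. Apply Lemma 1 to the approximations of $p_{u,b}/41$, with all unselected variables set to zero. We obtain PSD matrices of order $\rho\le r+1$ such that, on the cube,
$$
\big|\operatorname{tr}\big(A(x,y)B(u,b)\big)-p_{u,b}(x,y)\big|\le41\varepsilon,\qquad\operatorname{tr}A\le r+1,\qquad\operatorname{tr}B\lesssim1 .
$$

Let $F$ be the restriction of $A$ to $X^K\times[0,1)^4$, extended periodically in $y$. Then $\|F\|_2\lesssim r$. For $0<\delta\le\frac14$ and $t\in[0,1]^4$, the point $y=b+\delta t+\sum_ku_kx_k$ lies in $[0,\frac34]^4$, and $p_{u,b}$ equals $\delta^4M(t)$ there. Averaging over $x$ gives
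$$
\big|\operatorname{tr}\big(F_K(u,b+\delta t)B(u,b)\big)-\delta^4M(t)\big|\le41\varepsilon.\tag{9}
$$

*b) Extracting a sum of squares.* Write $F_K=|s+e|^2$ as in Proposition 1, and set $\delta=\Omega^{-9/4}$. We have $\|s+e\|_4^2\le\|F\|_2$, and $\|W\|_2^2\le\sqrt\rho\,\|W\|_4^2$ for every $W$ with $\rho$ columns. Hence
$$
\|s\|_2^2\lesssim r^{3/2},\qquad\|e\|_2^2\lesssim r^{3/2}\Omega^{-K/3}.
$$

In the expansion
$$
s(u,b+\delta t)=\sum_\xi s_\xi(u)\,e^{2\pi i\xi\cdot b}\,e^{2\pi i\delta\xi\cdot t},
$$
replace the last exponential by its Taylor polynomial of degree $K-1$, and call the result $T_{u,b}(t)$. Since $\delta|\xi|\lesssim\Omega^{-1/4}$, each exponential changes by $O(\Omega^{-K/4})$. Parseval's identity in $b$ gives, in the Frobenius norm,
$$
\int_{U^K\times\mathbb T}\int_{[0,1]^4}\big\|(s+e)(u,b+\delta t)-T_{u,b}(t)\big\|_{\rm F}^2\,dt\,du\,db\lesssim r^{3/2}\Omega^{-K/3}.
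$$

The set of $(u,b)$ with $b\in[0,\frac14]^4$ has measure $4^{-4}$. We can therefore fix such a pair for which the inner integral obeys the same bound, up to a constant, and $F_K=|s+e|^2$ holds at $(u,b+\delta t)$ for almost every $t$. With $B=B(u,b)$, the polynomial
$$
q(t)=\|T_{u,b}(t)B^{1/2}\|_{\rm F}^2
$$
is SOS of degree at most $2K$.

The trace in (9) equals $\|(s+e)B^{1/2}\|_{\rm F}^2$, so its square root is within $\sqrt{41\varepsilon}$ of $\delta^2\sqrt{M(t)}$. Applying (8) to $q/\delta^4$ and using the triangle inequality, we obtain
$$
c_*\Omega^{-9}=c_*\delta^4\le\int\big(\sqrt q-\delta^2\sqrt M\big)^2dt\lesssim\varepsilon+r^{3/2}\Omega^{-K/3}.
$$

*c) Choosing the scale.* Take $\Omega=\lfloor c'\varepsilon^{-1/9}\rfloor$, with $c'$ small enough that the term $\varepsilon$ is absorbed on the left. Then $r^{3/2}\gtrsim\varepsilon^{1-K/27}$. Since $K\ge(m-15)/12$,
$$
\frac23\Big(\frac K{27}-1\Big)\ge\frac{m-15}{486}-\frac23\ge\frac m{500}-1 ,
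$$
which proves (a).

*Proof of (b).* This is the usual discretization argument; compare [5]. Let $\Gamma$ be the uniform grid in $\mathcal D$ with $g=\lceil2d/\sqrt\varepsilon\rceil+1\le4d/\sqrt\varepsilon$ points per coordinate. Its spacing satisfies $h\le\sqrt\varepsilon/d$. Define
$$
\mathcal K=\{p\in\mathbb R[x]_{n,2d}(\mathcal E):\ \|p\|\le2,\ \ p\ge\varepsilon\text{ on }\Gamma\}.
$$
Condition 2 of Definition 1 holds with $\tilde p=p+\varepsilon$. For $p\in\mathcal K$, multilinear interpolation on $\Gamma$ has error at most $\frac{h^2}8\sum_i\sup_{\mathcal D}|\partial_i^2p|\le d^2h^2\le\varepsilon$. This gives condition 1.

The inequality $p\ge\varepsilon$ holds on $\Gamma$ exactly when $p-\varepsilon$ is, on $\Gamma$, a sum of non-negative functions of the maximal cliques. To construct such a sum, follow a perfect elimination ordering. Collect the terms containing the current variable and subtract their minimum over that variable. Then pass this minimum, which is a function on a clique, to the remaining terms. The final constant is $\min_\Gamma p-\varepsilon\ge0$.

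Non-negativity of the clique functions takes at most $ng^m$ inequalities. There are at most $ng^m$ monomials, so $\|p\|\le2$ takes at most $2ng^m+1$ more. ∎

**Corollary 1.** *Fix $n$, $d\ge2$ and a chordal pattern with $m\ge1000$. If $PSD_{n,2d}(\mathcal E)$ has an SDP $\varepsilon$-relaxation of size $r$, then $\varepsilon\ge c\,r^{-1000/m}$, and it has an LP $\varepsilon$-relaxation of size $O(r^{500})$.*

*Proof.* Use $m/500-1\ge m/1000$ in Theorem 1(a), and substitute into Theorem 1(b). ∎

In this range, no choice of bases, multipliers or auxiliary variables produces a hierarchy whose worst-case error decays faster than every power of its size.

## V. Relating SSOS to relaxations with smaller blocks

Theorem 1 compares methods on all non-negative polynomials. We now ask only that a method match SSOS. The answer covers every pattern that has an edge.

**Theorem 2.** *Let $m\ge2$ and $d\ge1$. There are $c,\theta>0$, depending only on $m$ and $d$, such that for $0<\varepsilon<1/2$ every $\varepsilon$-relaxation of $SSOS_{n,2d}(\mathcal E)$ whose blocks have order less than $\binom{m+d}d$ has at least $c\,\varepsilon^{-\theta}$ blocks.*

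### A. A family of hypersurfaces

In this section constants depend only on $m$ and $d$. We use the variables $x=(x',x_m)\in[-1,1]^m$ of a largest clique and set the others to zero. Let $I$ index the monomials of degree at most $d$ other than $x_m$, and put
$$
j=|I|=\binom{m+d}d-1,\qquad\gamma=\frac1{8dj},\qquad q_c(x)=x_m-\sum_{\alpha\in I}c_\alpha x^\alpha .
$$
For $c\in[-2\gamma,2\gamma]^j$, the sum and its $x_m$-derivative are at most $\frac14$ in absolute value on the cube. Hence $q_c$ has exactly one zero $Z(x',c)$ in the cube above each $x'$, and $Z$ is analytic near this parameter box.

Choose $x'\in[-1,1]^{m-1}$ and $c\in[-\gamma,\gamma]^j$ independently and uniformly. For $0\le\delta\le\gamma$, let $Z_\delta$ be the point above $x'$ with $q_c(Z_\delta)=\delta$. It is obtained from $Z$ by adding $\delta$ to the constant coefficient $c_0$. For a function $\psi(x,c)$, write $\mathbb E_\delta[\psi]=\mathbb E\,\psi(Z_\delta,c)$.

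**Lemma 2.** *Let $f(x)$ and $g(c)$ be non-negative Borel functions such that $f(Z_\delta)g(c)\le\lambda$ always. Then*
$$
\mathbb E_\delta[fg]\le\mathbb E_0[fg]+C\lambda\sqrt\delta .
$$

*Proof.* We first show that square-integrable $f,g$ satisfy
$$
|\mathbb E_\delta[fg]-\mathbb E_0[fg]|\lesssim\sqrt\delta\,\|f\|_2\|g\|_2.\tag{10}
$$
Fix $x_2,\dots,x_{m-1}$ and all coefficients except $c_0$ and the coefficient $c_1$ of $x_1$. Replace $x_m$ by $z=q_c(x)+c_0+c_1x_1$. This change does not depend on $c_0,c_1$, and its Jacobian lies in $[\frac34,\frac54]$.

Extend $f(x_1,z)$ by zero, and let $Tf(c_1,c_0)=\int f(x_1,c_0+c_1x_1)\,dx_1$. Its Fourier transform in $c_0$ is $\hat f(-c_1\xi,\xi)$. Therefore
$$
\|Tf(\cdot,\cdot+\delta)-Tf\|_2^2=\iint\frac{|e^{2\pi i\delta\xi}-1|^2}{|\xi|}\,|\hat f(\zeta,\xi)|^2\,d\zeta\,d\xi\lesssim\delta\|f\|_2^2 .
$$
The Cauchy–Schwarz inequality and integration over the fixed variables give (10).

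For $k\in\mathbb Z$, put $f_k=f\,\mathbf 1[2^k\le f<2^{k+1}]$ and $g_k=g\,\mathbf 1[g\le2^{-k}\lambda]$. Then $\sum_kf_kg_k\le fg$ everywhere, with equality at $(Z_\delta,c)$. Apply (10) to each term, and use
$$
\sum_k\|f_k\|_2\|g_k\|_2\le\Big(\sum_k4^{-k}\|f_k\|_2^2\Big)^{1/2}\Big(\sum_k4^k\|g_k\|_2^2\Big)^{1/2}\lesssim\lambda .\qquad∎
$$

### B. Functions of rank below the Gram size

The next proof uses the random-sampling partitions of computational geometry [21], [22].

**Lemma 3.** *There is $\theta>0$ with the following property. Let $h(x,c)=a(x)\cdot b(c)$, where $a$ and $b$ are Borel maps into $\mathbb R^j$. If $0<\delta\le\gamma$ and $h(Z_\delta,c)^2\le\lambda$ always, then*
$$
\mathbb E_\delta[h^2]\le j\,\mathbb E_0[h^2]+C\lambda\delta^{2\theta}.
$$

*Proof. a) Reduction to rank one.* Let $L\ge2$ be an integer. The wedges $\{v:v\cdot p>0>v\cdot p'\}$ in $\mathbb R^j$ have bounded VC dimension. By the epsilon-net theorem [21], there are $L$ vectors such that any wedge containing none of them contains $a(x)$ only on a set of volume $O(L^{-1}\log L)$.

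Take the hyperplanes orthogonal to the nonzero ones among these vectors, together with the coordinate hyperplanes. Barycentric subdivision covers $\mathbb R^j$ by simplicial cones, one for each complete flag of faces. There are at most $2^j(L+j)^{j-1}$ flags. Indeed, their linear spans are determined by an ordered list of $j-1$ hyperplanes, and each successive face then has at most two choices.

For a cone $\sigma$ with generators $p_1,\dots,p_j$, let $X_\sigma$ be the set of $x$ for which the numbers $a(x)\cdot p_i$ include both a positive and a negative one. No chosen hyperplane strictly separates two generators, so $\operatorname{vol}X_\sigma\lesssim L^{-1}\log L$.

Let $\sigma(c)$ be the first cone containing $b(c)$, and write $b(c)=\sum_i\beta_i(c)p_i$ with $\beta_i\ge0$. Define
$$
f_{\sigma,i}(x)=(a(x)\cdot p_i)^2\,\mathbf 1[x\notin X_\sigma],\qquad g_{\sigma,i}(c)=\beta_i(c)^2\,\mathbf 1[\sigma(c)=\sigma].
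$$
Then $\sum f_{\sigma,i}g_{\sigma,i}\le h^2$ everywhere, and $h^2\le j\sum f_{\sigma,i}g_{\sigma,i}$ when $x\notin X_{\sigma(c)}$. Lemma 2 gives
$$
\mathbb E_\delta[h^2]\le j\,\mathbb E_0[h^2]+C\lambda L^{j-1}\sqrt\delta+\lambda P,\qquad P=\Pr[Z_\delta\in X_{\sigma(c)}].\tag{11}
$$

*b) Bounding $P$.* Take $j$ copies $Z^1,\dots,Z^j$ of $Z_\delta$, with independent $x'$ and the same $c$. By Jensen's inequality, they all lie in $X_{\sigma(c)}$ with probability at least $P^j$. Let
$$
V=\det\big[(Z^i)^\alpha\big]_{i\le j,\ \alpha\in I}.
$$

Fix the $j$ values of $x'$. The equations $q_c(Z^i)=\delta$ are linear in $c$ with determinant $\pm V$. So the map $c\mapsto(Z^1_m,\dots,Z^j_m)$ is injective where $V\neq0$, and its Jacobian is $V/\prod_i\partial_mq_c(Z^i)$. A change of variables gives, for each $\sigma$ and each $\beta>0$,
$$
\Pr[Z^1,\dots,Z^j\in X_\sigma,\ |V|\ge\beta]\lesssim\beta^{-1}(\operatorname{vol}X_\sigma)^j .
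$$

The determinant $V$ is an analytic function of the points $x'$ and of the shifted coefficient vector in $[-2\gamma,2\gamma]^j$. It is not identically zero. Indeed, on the hypersurface $x_m=\gamma x_1^d$, the monomials indexed by $I$ become nonzero multiples of distinct monomials in $x'$.

A nonzero analytic function near a compact box has absolute value below $\beta$ only on a set of volume $O(\beta^\zeta)$, for some $\zeta>0$. This is a standard consequence of Weierstrass preparation. Thus, uniformly in $\delta$,
$$
P^j\lesssim\beta^\zeta+\beta^{-1}L^{j-1}\Big(\frac{\log L}{L}\Big)^j .
$$
Taking $\beta=L^{-1/2}$ gives $P\lesssim L^{-\zeta'}$ for some $\zeta'>0$. Finally take $L=\lceil\delta^{-1/(2j)}\rceil+1$. Both error terms in (11) are then at most $C\lambda$ times a fixed positive power of $\delta$. ∎

*Proof of Theorem 2.* It suffices to treat small $\varepsilon$. For $c\in[-\gamma,\gamma]^j$, the polynomial $q_c^2$ is SSOS and has norm at most $2$. Suppose that the relaxation has $N$ blocks of order at most $j$. Lemma 1(a) and the identity $\operatorname{tr}(AB)=\|A^{1/2}B^{1/2}\|_{\rm F}^2$ give
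$$
\Big|q_c(x)^2-\sum_ih_i(x,c)^2\Big|\le2\varepsilon ,
$$
with at most $(N+1)j^2$ functions $h_i$ of the form in Lemma 3. Put $\delta^2=4(j+1)\varepsilon$ and $\lambda=2\delta^2$. Summing Lemma 3 over $i$ yields
$$
\delta^2-2\varepsilon\le2j\varepsilon+C(N+1)\delta^{2+2\theta}.
$$
Hence $N+1\gtrsim\varepsilon^{-\theta}$. ∎

Table I collects the results for scalar polynomials.

**Table I.** Cost of a fixed $\varepsilon$-relaxation for a chordal pattern with clique number $m$.

| Cone | Order of blocks | Assumptions | Cost |
|---|---|---|---|
| $SSOS_{n,2d}(\mathcal E)$ | up to $\binom{m+d}d$ | none | at most $n$ blocks, exact |
| $SSOS_{n,2d}(\mathcal E)$ | below $\binom{m+d}d$ | $m\ge2$ | at least $c\,\varepsilon^{-\theta}$ blocks |
| $PSD_{n,2d}(\mathcal E)$ | arbitrary | $d\ge2$, $m>500$ | size at least $c\,\varepsilon^{1-m/500}$ |
| $PSD_{n,2d}(\mathcal E)$ | one (LP) | none | size at most $4n(4d)^m\varepsilon^{-m/2}$ |

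## VI. Extension to sparse polynomial matrices

Consider symmetric matrices $P(x)$ whose entries are polynomials of degree at most two in $n$ variables, with a sparsity pattern of clique number $\omega$. Definition 1 applies with three changes. Members of $\mathcal K$ must be PSD on $\mathcal D$, errors are measured in the operator norm, and $\|P\|$ is the sum of the norms of the entries. Exact descriptions of the closely related cone of separable states were ruled out by Fawzi [24].

**Theorem 3.** *Let $\mu=\min\{n,\omega\}>650$ and $0<\varepsilon<1/2$. Every $\varepsilon$-relaxation of the cone of such matrices that are PSD on $\mathbb R^n$ has size at least $c_\mu\,\varepsilon^{1-\mu/650}$.*

*Proof.* Choi [23] constructed a non-negative biquadratic form $M(t,t')$ on $\mathbb R^3\times\mathbb R^3$ that is not SOS. Put $K=\lfloor(\mu-4)/16\rfloor$ and $\gamma=1/(64K)$.

Select variables $y\in\mathbb R^3$ and $x_1,\dots,x_K\in\mathbb R^{16}$. Consider vectors $v=(v_0,y',x_1',\dots,x_K')\in\mathbb R^{4+16K}$ supported on a largest clique. For $u_k,u_k'\in[0,\gamma]^{3\times16}$ and $b,b'\in[0,\frac14]^3$, define a matrix $P$ supported on that clique by
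$$
v^{\mathsf T}P(x,y)\,v=M\Big(y-b-\sum_ku_kx_k,\ \ y'-v_0b'-\sum_ku_k'x_k'\Big).
$$
These matrices are quadratic and PSD everywhere, and their norms are bounded in terms of $\mu$.

Set $v_0=1$. The functionals $P\mapsto v^{\mathsf T}P(x,y)v$, with all arguments in the cube, form a semialgebraic family that is non-negative on $\mathcal K$. The proof of Lemma 1 uses nothing else about point evaluations, so it applies to them.

The shift $\varphi((u,u'),(x,x'))=(ux,u'x')$ satisfies (1) with $\nu=6$, because Plancherel's theorem in one row gives the bound $(\gamma|\xi|)^{-8}$. Since $M$ is again a quartic form, the proof of Theorem 1(a) carries over with $\nu=6$ and gives $r^{3/2}\gtrsim\varepsilon^{1-K/27}$. Finally, $K\ge(\mu-19)/16$ implies $\frac23\big(\frac K{27}-1\big)\ge\frac\mu{650}-1$. ∎

## VII. Conclusion

For degree at least four and large cliques, the smallest fixed relaxation of the non-negative polynomials on the cube has size $\varepsilon^{-\Theta(m)}$ as $\varepsilon\to0$, whether one uses LPs, SOCPs or SDPs. On SSOS polynomials with $m\ge2$, blocks of the full clique Gram size are exact, while any smaller order costs a power of $1/\varepsilon$.

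These are worst-case statements with constants that depend on $m$, and they do not apply to methods that adapt to the instance. The constant $500$ has not been optimized, and the exponent in Theorem 2 is not determined. The main question left open is whether unrestricted SDPs can reach size polylogarithmic in $1/\varepsilon$ when the cliques are small.
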